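# A Discontinuous Phase Transition in the Completion of Random Latin Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erase the cells of a uniformly random latin square of order $n$ in random order, and define the backbone to be the set of erased cells whose color is still forced. We prove that, with high probability, a single erasure reduces the backbone from almost all of the holes to at most a $1/2+o(1)$ fraction of them. This happens within $n^{1.42}$ erasures of a deterministic time between $2.48\,n^{3/2}$ and $(e+o(1))\,n^{3/2}$. With $cn^{3/2}$ holes and fixed $c\le 2.48$, the number of completions converges in distribution to $2^X$, where $X$ is Poisson with mean $c^4/4$. We also show that the assignment LP relaxation degrades strictly before this transition. With high probability its optimal face is integral if $c<1.873$, whereas for $\sqrt6\le c\le2.48$ it has near-optimal solutions far from every near-optimal integer solution.

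Keywords: Latin square, quasigroup with holes, phase transition, LP relaxation.

## 1 Problem statement.

Completing a partial latin square is a standard test problem for constraint programming, satisfiability and LP-based search. A *latin square* of order $n$ assigns one of $n$ colors to every cell of an $n\times n$ array, with no color repeated in a row or column. In a *partial latin square* (PLS), some cells may be empty. Coloring further cells legally gives an *extension*, and coloring all of them gives a *completion*.

Gomes, Regis and Shmoys [5] rounded an LP relaxation to find an extension within a factor $e/(e-1)$ of the largest. Local search later gave the factors $3/2+\varepsilon$ [8] and $4/3+\varepsilon$ [4]. The paper [5] closes by pointing to a different use of the LP, as a guide for an exact search for a completion [6]. That use has been studied on random instances. In the *quasigroup with holes* model of Achlioptas, Gomes, Kautz and Selman [1], one erases $N$ random cells, the *holes*, from a uniformly random latin square. The *backbone* is the set of holes that receive the same color in every completion. The experiments in [1] show an abrupt collapse of the backbone, near which the hardest instances lie, at a number of holes fitted as a multiple of $n^{1.55}$. Leahu and Gomes [10] also observed a transition in the integrality of the LP. We know of no published proof of either phenomenon.

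In this paper we prove three results on this model. They hold *with high probability* (whp), that is, with probability tending to 1 as $n\to\infty$.

- The backbone transition is sharp, and lies between $2.48\,n^{3/2}$ and $(e+o(1))\,n^{3/2}$ holes. Before it, completions differ only in isolated $2\times2$ subsquares. One further erasure then frees at least a $1/2-o(1)$ fraction of the holes (Theorem 1).
- With $cn^{3/2}$ holes and fixed $c<1.873$, every optimal vertex of the LP is a completion (Theorem 2).
- For fixed $c\in[\sqrt6,2.48]$, all nearly complete extensions nearly agree with the original square. Nevertheless, the LP has a near-optimal solution that gives the original colors an average weight of at most $1/2$ on the holes (Theorem 3).

We do not determine the exact constant in the backbone threshold, or prove that it converges.

A discontinuous transition has been predicted by statistical physics methods for planted matchings in hypergraphs with independent edges [2]. Latin squares have no such independence. Their usual comparison with the triangle removal process loses a factor $\exp(n^{2-b})$ for a small $b>0$ [9], which is too much at our scale. We use instead a relative entropy estimate, based on the entropy method of Linial and Luria [11]. The closed sets and tree recursions below are adapted from stopping sets and density evolution in coding theory [14].

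We also use three known facts about a uniformly random latin square $L$.

- There are at least $(n/e^2)^{n^2}$ possibilities for $L$ [12, Chapter 17].
- For fixed $t$, the square $L$ contains a given PLS with $t$ colored cells with probability $O(n^{-t})$ (Allsop and Morris [3]).
- Whp $L$ has $(1+o(1))n^2/4$ *intercalates*, that is, $2\times2$ latin subsquares (Kwan, Sah and Sawhney [9]).

## 2 Completions and trades.

Regard a latin square $L$ as a set of $n^2$ triples (row, column, color), called its *entries* or *true* triples. All other triples are *false*. A *label* is a row, column or color, and a *line* is a pair of labels of different kinds. Every triple has three lines, and every line belongs to exactly one entry, its *owner*.

Let $v_1,v_2,\dots$ be the entries in uniformly random order. Put $H_N=\{v_1,\dots,v_N\}$ and $\Pi_N=L\setminus H_N$. A *candidate* is a triple whose three lines are owned by holes. The assignment LP relaxation is

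$$\max\sum_u x_u$$

subject to

$$\sum_{u\text{ on }\ell}x_u\le1\quad\text{for each line }\ell,\qquad x_u=1\quad\text{for each }u\in\Pi_N,\qquad x\ge0 .$$

It is equivalent to the packing relaxation [5, Theorem 1], and here its value is $n^2$.

For a PLS $H$, let $Z(H)$ count the sets of triples that cover each line of $H$ once and cover no other line. Then $Z$ is monotone under inclusion, and $Z_N=Z(H_N)$ is the number of completions of $\Pi_N$.

The owners of the lines of a false triple are three distinct entries, which form its *corner*. We need three properties of corners.

(P1) Each line lies on $n-1$ false triples, whose corners are disjoint apart from the owner of the line.

(P2) Two entries lie in two common corners if they share a label, and in none otherwise.

(P3) Given two distinct entries, at most three pairs of entries form a corner with each of them.

For (P3), observe that the third entries of the two corners through $(i,j,k)$ and $(i,j',k')$ have column–color pairs $(j,k')$ and $(j',k)$. These determine the original pair. Shared columns and colors are symmetric.

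Let $G_N$ be the bipartite graph joining each false candidate to the three holes of its corner. A *trade* is a nonempty set $T\subseteq L$, together with a set of false triples covering exactly the lines of $T$, each once. Its *size* is $|T|$. The completions other than $L$ correspond bijectively to the trades with $T\subseteq H_N$. Such a trade is a cubic subgraph of $G_N$, and its connected components are trades.

In Sections 2–4 we fix $C\ge1$, assume $N\le Cn^{3/2}$, and put $p=C/\sqrt n$. Any $t$ given entries are all holes with probability at most $p^t$. The *cycle rank* of a connected graph is its number of edges, minus its number of vertices, plus one.

**Lemma 1.** For every $L$, whp each connected subgraph of $G_N$ with at most $\sqrt{\ln n}$ vertices has cycle rank at most 120. The expected number of connected subgraphs of any fixed size that contain a cycle is $O(n)$.

**Proof.** Enlarge the subgraph by adding the corners of its triples, and then all triples with corners in the resulting set $W$ of holes. Thus $|W|\le3\sqrt{\ln n}$.

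List $W$ in phases, starting from one entry. A phase begins with a *double step*, which takes a corner in $W$ with exactly one listed entry and lists the other two. It continues with *single steps*, each listing the third entry of a corner in $W$ with two listed entries, until none is possible. Call all single steps *exceptional*. Call a double step exceptional if its new pair also forms a corner with a second listed entry.

We weight each choice by $p$ for every entry that it lists. The first entry has total weight $O(n^{3/2})$. An ordinary step has total weight $O(|W|np^2)=O(|W|)$. By (P2) and (P3), an exceptional step has total weight $O(|W|^2p)$. Hence the expected number of sets $W$ with at least four exceptional steps is at most $n^{-1/2+o(1)}$. For fixed $|W|$, the expected number with at least one is $O(n)$.

Every corner completed in a phase contains two entries listed in that phase. A phase without exceptional steps therefore completes exactly one corner. If there are at most three exceptional steps, then at most three phases are of any other kind. Each of these lists at most five entries and completes at most $2\binom52=20$ corners. So $W$ contains $k\le(|W|-1)/2+60$ corners, and the cycle rank $2k-|W|+1$ is at most 120. It is zero if no step is exceptional. □

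Call a nonempty set $W$ of entries *closed* if each line of each member lies on a false triple with corner in $W$. Trades are closed, and so are unions of closed sets. Let $X_N$ be the number of intercalates in $H_N$.

**Lemma 2.** Let $L$ be uniformly random and $K$ fixed. Whp every closed set of at most $K$ holes is a union of intercalates, no two of which share a label. If $N=\lfloor cn^{3/2}\rfloor$ for fixed $c>0$, then $X_N$ converges in distribution to a Poisson variable with mean $c^4/4$.

**Proof.** In a closed set, every label that occurs does so at least twice. A closed set with $t$ entries thus has $s\le3t/2$ labels. By [3], the expected number of such sets in $H_N$ is $O(n^{s-t}p^t)=O(n^{s-3t/2})$. This is $o(1)$ unless each label occurs exactly twice.

In that case, let $b,d,f$ be the entries sharing, respectively, the row, column and color of an entry $a$. The corners on the three lines of $a$ must be $\{a,b,d\}$, $\{a,b,f\}$ and $\{a,d,f\}$. Hence $\{a,b,d,f\}$ is an intercalate, and its labels occur nowhere else in the set.

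An entry lies in at most $n$ intercalates. By [9], whp $L$ therefore has $(1+o(1))(n^2/4)^k$ ordered $k$-tuples of disjoint intercalates. By the first paragraph, overlapping tuples contribute $o(1)$ to the $k$th factorial moment of $X_N$. So the $k$th factorial moment given $L$ converges in probability to $(c^4/4)^k$. □

## 3 Excluding trades of intermediate size.

**Lemma 3.** There are constants $K$ and $\varepsilon=\varepsilon(C)>0$ such that, for every $L$, whp $H_N$ contains no connected trade of size $t$ with $K\le t\le\varepsilon n^{3/2}$.

**Proof.** We may assume the conclusion of Lemma 1. By a Chernoff bound, we may also assume that every label occurs in at most $2C\sqrt n$ holes. Given such a trade $T$, we find a subset $R$ for which there are very few possibilities once $T\setminus R$ is known. Put $\delta=10^{-4}$, and call a cycle *short* if its length is at most $4/\delta^2$.

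*There are few short cycles.* Cut a tour of a spanning tree of the trade into at most $4t/M+1$ connected pieces, each with at most $M$ vertices, where $M$ is a constant. The vertices of the trade within distance $4/\delta^2$ of a piece form a connected graph of bounded size. By Lemma 1, this graph has at most $2^{120}$ cycles. Taking $M$ and then $K$ large, we see that the trade has at most $\delta^2t/6$ short cycles.

*Choosing $R$.* Put $\beta=(t/n^{3/2})^{1/6}$, so that $n^{-1/4}\le\beta\le1$. A label is *heavy* if it occurs in more than $\beta\sqrt n$ entries of $T$, and *light* otherwise. An entry of $T$ is *cheap* if it has two heavy labels, or if it lies in a corner of the trade whose other two entries share a light label.

Every corner of the trade contains a cheap entry. Indeed, if its false triple has a light label then the second condition applies, and otherwise the first does. Hence at least $t/3$ entries are cheap.

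Mark each cheap entry independently with probability $\delta$. Let $R$ consist of the marked entries that share no corner of the trade with another marked entry. Then $E|R|\ge\delta(1-6\delta)t/3$. Delete $R$ and its adjacent triples from the trade, and let $q$ be the number of remaining components.

At most $\delta^2t/6$ components contain a short cycle, and at most $\delta^2t/2$ contain a longer one. Every other component is a tree, and so contains an entry that has lost at least two of its three triples. For an entry on no 4-cycle, this has probability at most $3(2\delta)^2$. At most $\delta^2t/3$ entries lie on 4-cycles. Altogether $Eq\le13\delta^2t$, so some outcome satisfies

$$|R|-6q\ge\delta t/4. \tag{1}$$

*Counting.* Fix $t$, $q$ and $\rho=|R|$, and weight choices as in Lemma 1. The set $T\setminus R$ can be generated from a queue that initially holds one entry of each component. This takes at most $2t$ moves of three kinds:

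- Pass to the next entry in the queue.
- Append two new entries that form a corner with the current entry. There are at most $3n$ choices.
- Append a new entry that forms a corner with the current entry and another listed entry. There are at most $12C\sqrt n$ choices, by (P2) and the bound on occurrences of a label.

A move has total weight at most $1+15C^2$. The initial queue has total weight at most $(Cn^{3/2})^q/q!\le\beta^{-6q}e^{Ct}$. So the choices for $T\setminus R$ have total weight $\beta^{-6q}e^{O(t)}$.

There are at most $h=3t/(\beta\sqrt n)\le3tn^{-1/4}$ heavy labels, and they can be specified in $e^{O(t)}$ ways. Once they and $T\setminus R$ are known, $R$ lies in a known set of at most

$$h^2+3\beta t\sqrt n\le12\beta t\sqrt n$$

entries. The choices for $R$ thus have total weight at most $(12C\beta t)^\rho/\rho!\le\beta^\rho e^{12Ct}$.

Now use (1) and sum over $q$ and $\rho$. Trades of size $t$ contribute at most $(C_1\beta^{\delta/4})^t$ to the failure probability, where $C_1$ depends only on $C$. For small $\varepsilon$ this is at most $2^{-t}$, and for fixed $t$ it tends to zero. The sum over $t$ is therefore $o(1)$. □

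## 4 Comparing the holes with independent triples.

In this section $L$ is uniformly random. Write $\Pr_0$ for the distribution in which $v_1,\dots,v_N$ are instead independent uniform triples.

**Lemma 4.** If an event $A$ depends only on $(v_1,\dots,v_N)$ and $\Pr_0[A]\le\exp(-n^{4/3})$, then $\Pr[A]=O(n^{-1/12})$.

**Proof.** For $0\le i<n^2$, let $h_i$ be the entropy of the color of $v_{i+1}$, given its cell and $v_1,\dots,v_i$. By exchangeability, $h_i$ is nonincreasing. The order of the cells is independent of $L$, so the chain rule gives

$$\sum_{i<n^2}h_i=\ln(\text{number of latin squares})\ge n^2\ln n-2n^2.$$

Given $L$ and $v_{i+1}$, any other color is ruled out if its occurrence in the same row or in the same column is among $v_1,\dots,v_i$. It escapes with probability at most $(1-i/n^2)^2$. By Jensen's inequality,

$$h_i\le\ln\bigl(1+n(1-i/n^2)^2\bigr).$$

Take $M=\lfloor n^{7/4}\rfloor$. Since $\int_0^1\ln(y^2+1/n)\,dy=-2+O(n^{-1/2})$, we get

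$$\sum_{i\ge M}h_i\le(n^2-M)\ln n-2n^2+O(n^{3/2}+M^2/n^2).$$

Hence the first $M$ terms have average at least $\ln n-O(n^{-1/4})$. By monotonicity, so do the first $N$.

The first $N$ cells have entropy $2N\ln n-O(n)$. So $(v_1,\dots,v_N)$ has entropy at least $3N\ln n-O(n^{5/4})$, and its relative entropy with respect to $\Pr_0$ is $D=O(n^{5/4})$. Data processing gives $\Pr[A]\ln(1/\Pr_0[A])\le D+\ln2$. □

We apply this first to large trades. For $0<\alpha<1$ define

$$g(\alpha)=\ln\alpha-\frac{1-\alpha}{\alpha}\ln(1-\alpha),$$

and put $g(1)=0$. We have $g'(\alpha)=(2\alpha+\ln(1-\alpha))/\alpha^2$. So $g$ increases up to $\alpha=0.7968\ldots$, where its value is $0.1792\ldots$, and then decreases. Also $g(1/2)=0$.

**Lemma 5.** Fix $\eta>0$ and a sequence $s=o(n^{3/2})$. Whp the following holds for all $N\le Cn^{3/2}$. Suppose that $T\subseteq H_N$ has size $t\ge\eta n^{3/2}$ and contains the corners of at least $t-s$ false triples, no two on a common line. Then

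$$g(t/N)+2\ln\frac{N}{en^{3/2}}\ge-\eta. \tag{2}$$

**Proof.** For each of these triples, draw an arc from the owner of its row–column line to the owner of its row–color line. The resulting *row graph* on $T$ is a disjoint union of directed paths and cycles. Define column and color graphs similarly.

A cycle of length $j$ in the row graph consists of $j$ holes in one row. It determines $j$ further holes, the third entries of its corners, which lie outside that row and in distinct columns. The expected number of such configurations among the first $Cn^{3/2}$ holes is at most $n^{j+1}p^{2j}=nC^{2j}$. So whp there are $o(n^{3/2})$ with $j\le\ln\ln n$. A row graph has at most $t/\ln\ln n$ longer cycles. The same bounds hold for columns and colors.

Thus, for a deterministic $r=o(n^{3/2})$, we can retain exactly $k=t-r$ triples so that all three graphs are forests. Record the indices of the entries of $T$, and the ordered index triple of each retained corner. There are at most $\binom Nt\binom tk^3(k!)^2$ records.

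A record imposes a forest of $k$ equalities on each of the three coordinates. Under $\Pr_0$ these hold with probability exactly $n^{-3k}$. By Stirling's formula, the total probability is at most

$$\exp\left(t\Bigl[g(t/N)+2\ln\frac N{en^{3/2}}\Bigr]+o(n^{3/2})\right).$$

The sum over all $(N,t)$ violating (2) is $\exp(-\Omega(n^{3/2}))$. Apply Lemma 4 to the first $\lfloor Cn^{3/2}\rfloor$ entries. □

One erasure might change $\ln Z_N$ enormously, so bounded differences do not give concentration directly. We combine Lemma 4 with the blowing-up lemma [13], in the following form: in a product of $N$ probability spaces, two sets of measure at least $e^{-a}$ are at Hamming distance at most $\sqrt{2Na}$.

**Lemma 6.** If $\Pr[\ln Z_N\ge z]$ is bounded away from zero, where $z=z(n)$, then whp $\ln Z_N\ge z-O(n^{17/12}\ln n)$.

**Proof.** Put $d=\lceil\sqrt{2C}\,n^{17/12}\rceil$. Call a PLS $H$ *robust* if $Z(H\setminus D)\ge n^{-4d}Z(H)$ for every $D\subseteq H$ with $|D|\le d$.

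Given $\Pi_N$, the set $H_N$ is uniform among its $Z_N$ possibilities. If $D$ is contained in one such possibility $H$, then

$$\Pr[D\subseteq H_N\mid\Pi_N]=Z(H\setminus D)/Z(H).$$

There are at most $(n^3+1)^d$ sets $D$. A union bound over those with ratio below $n^{-4d}$ shows that $H_N$ is robust whp.

Suppose that $\Pr[\ln Z_N<z-4d\ln n]$ is bounded away from zero along a subsequence. Consider the robust sequences with $\ln Z\ge z$, and the sequences with $\ln Z<z-4d\ln n$. By Lemma 4, both sets have $\Pr_0$-measure at least $\exp(-n^{4/3})$. They therefore have respective members $H$ and $H'$ that differ in at most $d$ positions. But then

$$Z(H')\ge Z(H\cap H')\ge n^{-4d}Z(H),$$

a contradiction. □

## 5 The phase transition.

Let $\tau$ be the least $N$ for which $H_N$ contains a connected trade other than an intercalate, and let $m_n$ be the least median of $\tau$.

**Theorem 1.** Let $L$ be uniformly random. For large $n$,

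$$2.48\,n^{3/2}<m_n\le(e+o(1))\,n^{3/2},$$

and $X_\tau$ is bounded in probability. Moreover, the following hold whp.

(a) $|\tau-m_n|\le n^{1.42}$.

(b) For every $N<\tau$, the square $\Pi_N$ has exactly $2^{X_N}$ completions, and its backbone has $N-4X_N$ cells.

(c) The backbone of $\Pi_\tau$ has at most $(1/2+o(1))\tau$ cells.

(d) For fixed $\delta\in(0,1]$ and $N=\tau+\lfloor\delta n^{3/2}\rfloor$, we have $Z_N\ge\exp(\delta n^{3/2}/3)$.

For fixed $c\in(0,2.48]$ and $N=\lfloor cn^{3/2}\rfloor$, the variable $\log_2Z_N$ is asymptotically Poisson with mean $c^4/4$. In particular, the completion is unique with probability tending to $\exp(-c^4/4)$.

**Proof.** Take $C=4$. By Lemmas 2 and 3, the number of intercalates among the first $4n^{3/2}$ holes is bounded in probability. Whp they are disjoint, and every other connected trade among these holes has size greater than $\varepsilon n^{3/2}$. For $N<\tau$ in this range, the completions are then obtained by switching any subset of the erased intercalates.

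Next we bound $\tau$ from above. Let $N=\lceil en^{3/2}+n^{1.4}\rceil$. A PLS with $N$ entries has at most $\binom{n^2}N^3$ possible sets of lines. So the $\Pr_0$-probability of obtaining a PLS with $Z\le z$ is at most

$$\binom{n^2}N^3\frac{z\,N!}{n^{3N}}\le z\left(\frac{en^{3/2}}N\right)^{2N}\le z\exp(-2n^{1.4}).$$

By Lemma 4, whp $Z_N>\exp(n^{1.4})$, and hence $\tau\le N$. This proves (b), the claim about $X_\tau$, and the upper bound on $m_n$.

Let $t$ be the size of a connected trade in $H_\tau$ that is not an intercalate. Since $t>\varepsilon n^{3/2}$, Lemma 5 gives, whp,

$$g(t/\tau)+2\ln\frac\tau{en^{3/2}}\ge-o(1).$$

As $\max g<0.18$, we get $\tau\ge e^{0.91}n^{3/2}>2.484\,n^{3/2}$. This proves the lower bound on $m_n$ and, with Lemma 2, the Poisson limit. As $\tau\le(e+o(1))n^{3/2}$, we also get $g(t/\tau)\ge-o(1)$, so $t\ge(1/2-o(1))\tau$. No entry of a trade is in the backbone, which proves (c). In particular, whp $t\ge1.24\,n^{3/2}$.

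Now let $N_0<N_1\le3.72\,n^{3/2}$ be deterministic, with $N_1-N_0\to\infty$. Given $H_{N_1}$, the set $H_{N_0}$ is a uniform subset of size $N_0$. It contains a given trade of size at least $N_1/3$ with probability at most $(2/3)^{N_1-N_0}$. There are fewer than $Z_{N_1}$ trades in $H_{N_1}$, and $\ln(3/2)>0.4$. Therefore

$$\Pr\bigl[\tau\le N_0\text{ and }\ln Z_{N_1}\le0.4(N_1-N_0)\bigr]=o(1). \tag{3}$$

Put $w=\lfloor n^{1.42}\rfloor$. Suppose that $N_0\le m_n$ and that $\Pr[\tau\le N_0]$ is bounded away from zero along a subsequence. By (3), so is $\Pr[\ln Z_{N_0+w}\ge0.4w]$. Since $17/12<1.42$, Lemma 6 gives $\ln Z_{N_0+w}\ge0.3w$ whp along that subsequence. By (b), whp $\tau\le N_0+w$.

Taking $N_0=m_n$ shows that $\tau\le m_n+w$ whp. For $N_0=m_n-w-1$, the same conclusion would contradict the definition of the median. Hence $\Pr[\tau<m_n-w]\to0$, which proves (a). Finally, (d) follows from (a), (3) and monotonicity, with $N_0=m_n+w$ and $N_1=m_n-w+\lfloor\delta n^{3/2}\rfloor$. □

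## 6 An integral relaxation for sparser holes.

*Propagation* repeatedly finds a line with exactly one candidate and adds that candidate to the PLS. It adds only true triples, and it stops when the set of remaining holes is empty or closed. Define

$$c_0=\left(\min_{0<z<1}\frac{-\ln(1-z)}{z^4}\right)^{1/2}=1.8732\ldots$$

**Theorem 2.** Fix $0<c<c_0$ and let $N=\lfloor cn^{3/2}\rfloor$.

(a) For every $L$, whp propagation splits the instance into independent parts of bounded size. A completion is then found in polynomial time.

(b) For uniformly random $L$, whp the optimal face of the assignment LP is a cube of dimension $X_N$ whose vertices are the completions.

**Proof.** A *0-witness* for a line is empty. An *$(r+1)$-witness* consists of a false triple on the line, whose other two lines are owned by holes $a$ and $b$, together with $r$-witnesses for the four remaining lines of $a$ and $b$. All holes used must be distinct.

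Choose $c<c'<\sqrt\lambda<c_0$. Containing a witness is a monotone property, so it suffices to exclude witnesses when entries are erased independently with probability $p'=c'/\sqrt n$. In that model, let $z_r$ be the maximum over lines of the probability of an $r$-witness.

By the van den Berg–Kesten inequality, a given false triple starts an $(r+1)$-witness with probability at most $p'^2z_r^4$. Harris's inequality (see [7] for both) then gives, for large $n$,

$$z_{r+1}\le1-(1-p'^2z_r^4)^n\le1-\exp(-\lambda z_r^4).$$

Since $\lambda<c_0^2<4$, the sequence falls below $1/4$ in a bounded number of steps, and thereafter $z_{r+1}\le z_r^3$. For $r=\lceil\ln\ln n\rceil$ we get $z_r=o(n^{-2})$. So whp no line has an $r$-witness.

Consider the subgraph of $G_N$ formed by the holes and false candidates left after propagation. Its minimum degree is at least three. Grow a breadth-first tree from a hole to depth $501+2r$, and let $n_j$ be the number of vertices at depth $j$. This ball has at most 120 edges outside the tree. Otherwise 121 of them, with their paths to the root, would contradict Lemma 1.

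The vertices at depth 501 are false triples. If the subtree at one of them met no such edge, it would contain an $r$-witness, because the remaining holes form a closed set. Thus $n_{501}\le240$.

Let $b_j$ count the ends of non-tree edges at depth $j$. Then $n_{j+1}\ge2n_j-b_j$, and summing gives

$$\sum_{j\le500}n_j\le n_{501}+240\le480.$$

So some level is empty, and the component has at most 480 vertices. The components can be completed separately, which proves (a).

The holes of each component form a closed set. For random $L$, Lemma 2 shows that whp the components are exactly the erased intercalates. Every optimal LP solution meets all line constraints with equality, so it obeys each step of propagation. On an intercalate, the constraints say precisely that the four true candidates have a common value $\theta\in[0,1]$ and the four false ones have value $1-\theta$. This proves (b). □

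## 7 Misleading fractional solutions.

**Theorem 3.** Fix $c>0$ and let $N=\lfloor cn^{3/2}\rfloor$.

(a) Let $c\le2.48$, let $L$ be uniformly random, and let $s=o(N)$. Whp every extension of $\Pi_N$ with at most $s$ empty cells agrees with $L$ on all but $o(N)$ holes.

(b) Let $c\ge\sqrt6=2.449\ldots$. For every $L$, whp the assignment LP has a feasible solution $x$ of value $n^2-o(N)$ with $\sum_{u\in H_N}x_u\le N/2$.

**Proof.** For (a), apply Lemma 5 to the set $T$ of holes that do not receive their true color. Since $0.18+2\ln(2.48/e)<-0.003$, inequality (2) fails for every $\eta<0.003$. Hence $|T|=o(N)$.

For (b), we give each candidate the probability that it is true, conditioned on a large neighborhood. Put $\lambda=c^2$, and write $\mathrm{Po}(\mu)$ for a Poisson variable with mean $\mu$.

*The local limit.* Consider the following random tree of lines and triples. Every triple has two child lines, and every line has an independent $\mathrm{Po}(\lambda)$ number of false child triples. The root line, and each line below a false triple, also has one true child. We claim that, in the incidence graph of candidates and their lines, the empirical distribution of line neighborhoods of any fixed radius converges in probability to that of the root.

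It suffices to explore $G_N$ from a hole. By Lemma 1, only $O(n)=o(N)$ holes are expected to have a cycle nearby. Fix a tree-shaped outcome $F$ with $k$ false triples and $m$ explored lines. By (P1), it has $(1+o(1))n^k/\mathrm{aut}(F)$ placements at a given root. Each is erased with probability $(1+o(1))(\lambda/n)^k$.

Apart from $O(1)$ possibilities that would create a cycle, a further candidate on the $m$ lines requires one of $(1+o(1))mn$ pairs of new holes. By (P1), each entry lies in $O(1)$ of these pairs. By (P3), only $O(1)$ pairs are repeated. Factorial moments show that the number of erased pairs tends to $\mathrm{Po}(m\lambda)$. So $F$ has limiting probability $\lambda^ke^{-m\lambda}/\mathrm{aut}(F)$, as in the random tree. The same count with two roots gives concentration, and proves the claim.

*Conditional probabilities.* Forget which triples are true, and order children randomly. Let $P_r$ and $Q_r$ be the laws of the subtree at a line below a true and a false triple, respectively, cut off after $r$ generations of triples. If $F_1,F_2,F_3$ are the subtrees of this depth seen from a triple $u$ through its three lines, put

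$$x^{(r)}_u=\frac{\prod_iP_r(F_i)}{\prod_iP_r(F_i)+\lambda\prod_iQ_r(F_i)}. \tag{4}$$

For a child $u$ of the root, Bayes' rule shows that this is the probability that $u$ is true, given $F_1,F_2,F_3$. By martingale convergence, it tends to the corresponding probability given the whole tree. Exactly one child of the root is true. Summing over its children and using dominated convergence, we get

$$E\Bigl|\sum_ux_u^{(r)}-1\Bigr|\longrightarrow0\qquad(r\to\infty). \tag{5}$$

Let $S_r=Q_r(F)/P_r(F)$ for $F$ drawn from $P_r$, and let $W_r=\lambda S_rS_r'$. Primes denote independent copies. The value (4) at the true child is distributed as $1/(1+W_rS_r'')$.

Under $P_{r+1}$, the pairs of subtrees below the child triples form a Poisson process of intensity $\lambda Q_r\times Q_r$. Under $Q_{r+1}$ there is one additional pair, with law $P_r\times P_r$. The likelihood ratio is thus the sum, over all pairs present, of $(P_r\times P_r)/(\lambda Q_r\times Q_r)$. Hence $S_0=1$, and $S_{r+1}$ is distributed as $\Sigma(W_r)$, where

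$$\Sigma(W)=\sum_{w>0}\frac1w\,\mathrm{Po}\bigl(w\Pr[W=w]\bigr)$$

with independent summands.

*A monotone comparison.* For discrete nonnegative variables with finite means, write $A\succeq B$ if $E\min(A,y)\ge E\min(B,y)$ for all $y\ge0$. Independent products preserve this order.

The map $\Sigma$ also preserves it. Let $W_\theta$ have the law of $A$ with probability $\theta$, and the law of $B$ otherwise. The derivative of $E\min(\Sigma(W_\theta),y)$ with respect to $\theta$ is $E\psi(A)-E\psi(B)$, where

$$\psi(w)=E\min\bigl(1,\;w\,(y-\Sigma(W_\theta))_+\bigr).$$

This is nonnegative when $A\succeq B$.

Let $W^*$ take the values $12,\ 6,\ 3,\ 3/2,\ 3/4,\ 0$ with probabilities $0.18,\ 0.25,\ 0.26,\ 0.16,\ 0.10,\ 0.05$. Then $\Sigma(W^*)=J/12$, where

$$J=\mathrm{Po}(2.16)+2\,\mathrm{Po}(1.5)+4\,\mathrm{Po}(0.78)+8\,\mathrm{Po}(0.24)+16\,\mathrm{Po}(0.075).$$

The probabilities $\pi_k=\Pr[J=k]$ satisfy $\pi_0=e^{-4.755}$ and

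$$k\pi_k=2.16\pi_{k-1}+3\pi_{k-2}+3.12\pi_{k-4}+1.92\pi_{k-8}+1.2\pi_{k-16},$$

with $\pi_k=0$ for $k<0$. Computing $\pi_0,\dots,\pi_{35}$ and capping $J$ and $J'$ at 36 gives the lower bounds in the last row of this table.

| $y$ | $3/4$ | $3/2$ | $3$ | $6$ | $12$ |
|---|---|---|---|---|---|
| $E\min(W^*,y)/y$ | 0.95 | 0.90 | 0.795 | 0.6125 | 0.39625 |
| $E\min(JJ'/24,y)/y$ is at least | 0.954 | 0.903 | 0.7957 | 0.615 | 0.399 |

The function $E\min(W^*,y)$ is piecewise linear with these five breakpoints, and is constant after the last. The function $E\min(JJ'/24,y)$ is concave and nondecreasing. Both vanish at zero, so $JJ'/24\succeq W^*$.

Since $\lambda\ge6>EW^*$, we have $W_0\succeq W^*$. Induction gives $S_{r+1}\succeq J/12$ and $W_{r+1}\succeq JJ'/24\succeq W^*$. Also $wy/(1+wy)\ge\min(y,1)\,w/(1+w)$ for $w,y\ge0$, and $w/(1+w)$ is increasing and concave. For $r\ge1$ it follows that

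$$E\frac{W_rS_r''}{1+W_rS_r''}\ \ge\ E\frac{W^*}{1+W^*}\cdot E\min(J/12,1)\ >\ 0.714\cdot0.731\ >\ 0.52. \tag{6}$$

*The LP solution.* Give each candidate of $\Pi_N$ the value (4) if its neighborhood is a tree, and the value zero otherwise. Call the sum of the values on a line its *load*. Loads have bounded second moments, so the local limit applies to their averages.

Fix $\eta>0$ and take $r$ large. By (5), whp the sum of $|\text{load}-1|$ over the $3N$ lines of the holes is at most $\eta N$. By (6), whp the true candidates have total value at most $N/2$.

Divide each value by the maximum of 1 and its three loads. Together with the entries of $\Pi_N$, this gives a feasible solution. The division loses at most $\eta N$, so the solution has value at least $n^2-2\eta N$. Letting $\eta$ tend to zero slowly proves (b). □

## 8 Future work.

The main remaining question is whether $m_n/n^{3/2}$ converges, and to what limit. For the LP, we have not settled the range $c_0\le c<\sqrt6$. The solutions in Theorem 3 are only near-optimal, so the point at which the optimal face itself stops being integral is also open. Finally, Theorem 3 is not a computational lower bound. We do not know whether some polynomial-time algorithm can find the essentially unique completion when $\sqrt6\le c\le2.48$.
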